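# On the Number of Linear Functions Composing Permutation-Invariant Networks: A Short Proof by Counting Fixed Chambers

Claude

*Autonomous unpublished manuscript*

## Abstract

Takai, Sannai and Cordonnier measure the complexity of a ReLU network by counting its linear pieces up to Euclidean transformations. Their main result is that this measure separates two shallow models with the same number of hidden units. It grows exponentially with the input dimension for the fully connected model, and only polynomially for the permutation-invariant model. We give short, complete proofs of both halves. For the first, we tell the pieces apart by the lengths of their gradients. For the second, we apply Burnside's lemma, using the fact that a chamber fixed by a permutation contains a point fixed by it. Coxeter arrangements, the recurrence for their chambers, and the perturbation of volumes are no longer needed. The resulting bound is slightly better, and the argument extends to deep set models of any depth.

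## 1 Introduction

A neural network with rectified linear units (ReLU) computes a piecewise linear function, and the number of pieces is a standard indicator of its expressive power (Pascanu et al., 2013), (Montúfar et al., 2014), (Raghu et al., 2017). In the permutation-invariant model of Zaheer et al. (2017), however, many pieces are only permuted copies of one another. Takai et al. (2021) therefore introduced a measure $c^\sim$ that counts congruent pieces once.

Their main result has two halves. For fully connected shallow networks, $c^\sim$ equals the maximal number of linear regions (their Theorem 1). For invariant shallow networks with $n$ inputs and $mn$ hidden units, it is at most $(n+\alpha)!/(\alpha!\,n!)$, where $\alpha$ depends only on $m$ (their Theorem 3).

The only earlier proof we know is theirs. For the first half, it asserts that a perturbation gives all regions different volumes. For the second, it writes out the equivariant weight matrices, perturbs them, and adjoins the Coxeter arrangement of $S_n$. It then applies a theorem of Kamiya et al. (2012) and solves a two-index recurrence for the enlarged arrangement. The assertion about volumes and the recurrence are both stated without proof, and the recurrence does not hold as an equality (Appendix A.1).

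Our contribution is a direct proof of each half (Theorem 1, Theorem 2). For the first, we keep the hyperplanes fixed and choose only the output weights. For the second, we observe that on the fixed space of a permutation with $k$ cycles, the network has just $k$ inputs and $mk$ distinct hidden units. The ordinary bound for fully connected networks applies there, and its average over $S_n$ is the desired estimate. The only counting tools we add to the classical bound are Burnside's lemma and the enumeration of permutations by cycles, each of which has a one-sentence proof. Section 4, which is not needed for the main result, carries the argument over to deep models.

The ideas have precedents. The closest is due to Postnikov and Stanley (2000, Section 7), who counted orbits of regions of semiorder-type arrangements by Burnside's lemma, reducing a permutation with $k$ cycles to an arrangement in $k$ variables. Kamiya et al. (2012, equation (1) and Proposition 2.7) also record the fixed-point formula, and they average over a stabilizer to find a fixed point in a chamber. Hanin and Rolnick (2019, Lemma 8) distinguish activation regions by viewing gradients as polynomials in the weights, and we do the same with squared lengths. Szymanski et al. (2018) applied Burnside's lemma to neural networks for a different action, namely on the parameters. What is new here is the use of these ideas to evaluate $c^\sim$.

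## 2 Preliminaries and background

A ReLU network with $L$ hidden layers is a map
$$F=f_{L+1}\circ\mathrm{ReLU}\circ f_L\circ\cdots\circ\mathrm{ReLU}\circ f_1,$$
where each $f_l\colon\mathbb R^{n_{l-1}}\to\mathbb R^{n_l}$ is affine and $\mathrm{ReLU}(t)=\max\{0,t\}$ acts on each coordinate. It is *shallow* if $L=1$. We fix a compact set $K\subset\mathbb R^{n_0}$ of full dimension, that is, with nonempty interior. The class of these networks, considered on $K$, is denoted by $\mathcal H_K^{\rm full}(n_0,\dots,n_{L+1})$.

A *linear region* of $F$ is a nonempty set $R\cap K$, where $R$ is a maximal connected open subset of $\mathbb R^{n_0}$ on which $F$ is affine. Any nonempty connected open set on which $F$ is affine lies in exactly one such $R$, because affine maps that agree on an open set coincide. We write $c^\#(F)$ for the number of linear regions, and $c^\#(\mathcal H)$ for its maximum over a class $\mathcal H$.

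Thus regions are formed in $\mathbb R^{n_0}$ and then cut by $K$, which is how Takai et al. (2021, Sections 2.1 and 3.3) count them. Appendix A.2 discusses this convention.

### 2.1 Chambers of shallow networks

Let $F$ be shallow. The nonconstant coordinates of $f_1$ vanish on hyperplanes, and the connected components of the complement of these hyperplanes are the *chambers* of $F$. A chamber is open and convex, and it is determined by the signs of the coordinates of $f_1$. Since $F$ is affine on it, it determines at most one linear region. Every linear region arises in this way, because the union of the chambers is dense.

We use Schläfli's classical theorem (see Orlik and Terao, 1992, Introduction): $N$ hyperplanes in $\mathbb R^d$ have at most
$$s(N,d)=\sum_{i=0}^d\binom Ni$$
chambers, with equality when they are in general position.

Let $H$ be the binary entropy function, and put
$$\alpha_m=2^{mH(1/m)}=\frac{m^m}{(m-1)^{m-1}},\qquad \beta_m=\max\{2,\alpha_m\}.$$
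So $\alpha_1=1$ and $\beta_1=2$, while $\beta_m=\alpha_m$ for $m\ge2$. The usual entropy estimate is
$$s(mk,k)\le\beta_m^{\,k}.\tag{2.1}$$
For $m=1$, both sides are $2^k$. For $m\ge 2$, take $t=1/(m-1)\le1$ in the inequality $t^k s(mk,k)\le(1+t)^{mk}$.

### 2.2 The permutation-invariant model

The group $S_n$ acts on $\mathbb R^n$ by $(\sigma x)_j=x_{\sigma^{-1}(j)}$, and on $(\mathbb R^n)^m$ block by block. Suppose that $\sigma K=K$ for all $\sigma\in S_n$. The class $\mathcal H_K^{\rm inv}(n,mn,m')$ consists of the shallow networks in which $f_1\colon\mathbb R^n\to(\mathbb R^n)^m$ is equivariant and $f_2\colon(\mathbb R^n)^m\to\mathbb R^{m'}$ is invariant. Such a network satisfies $F\circ\sigma=F$.

In terms of the coordinates $\ell_{ij}$ of $f_1$, where $1\le i\le m$ and $1\le j\le n$, equivariance means
$$\ell_{ij}(\sigma x)=\ell_{i,\sigma^{-1}(j)}(x).\tag{2.2}$$
In particular, $S_n$ permutes the chambers of $F$.

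## 3 Counting equivalence classes of linear functions

We first recall the measure of Takai et al. (2021).

**Definition 1.** Two linear regions $D,D'$ of $F$, with the linear functions on them, are *equivalent* if there is a map $\phi(x)=Ax+b$, with $A$ orthogonal, such that $\phi(D)=D'$ and $F\circ\phi=F$ on $D$. The number of equivalence classes is $c^\sim(F)$, and its maximum over a class $\mathcal H$ is $c^\sim(\mathcal H)$.

### 3.1 The fully connected shallow model

By Section 2.1, every $F\in\mathcal H_K^{\rm full}(n_0,n_1,n_2)$ satisfies $c^\sim(F)\le c^\#(F)\le s(n_1,n_0)$. We construct a network for which equality holds.

Take $n_1$ affine functions $\ell_i(x)=\langle w_i,x\rangle+c_i$, with $w_i\neq0$, whose hyperplanes are in general position. After shrinking and translating the arrangement, all $s(n_1,n_0)$ chambers meet the interior of $K$. For $v\in\mathbb R^{n_1}$, consider
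$$F_v=\sum_i v_i\,\mathrm{ReLU}(\ell_i),$$
with any further output coordinates set to zero.

A chamber $C$ is determined by the set $I(C)=\{i\mid\ell_i>0\text{ on }C\}$. On $C$, the squared length of the gradient of $F_v$ is
$$q_C(v)=\Big\|\sum_{i\in I(C)}v_iw_i\Big\|^2 .$$
The monomial $v_i^2$ occurs in $q_C$ exactly when $i\in I(C)$. Hence the finitely many polynomials $q_C$ are distinct, and we can choose $v$ at which their values are distinct.

For this $v$, the chambers give $s(n_1,n_0)$ linear regions with nonempty interiors and pairwise different gradient lengths. Composition with a Euclidean transformation preserves the length of a gradient, so no two of these regions are equivalent. We have proved the following.

**Theorem 1.** *For all $n_0,n_1,n_2\ge1$,*
$$c^\sim\big(\mathcal H_K^{\rm full}(n_0,n_1,n_2)\big)=c^\#\big(\mathcal H_K^{\rm full}(n_0,n_1,n_2)\big)=\sum_{i=0}^{n_0}\binom{n_1}{i}.$$

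For $0<n_0<n_1$, the standard estimate for a binomial coefficient (Ash, 1965, Section 4.7) shows that this value is at least
$$\binom{n_1}{n_0}\ge\frac{2^{n_1H(n_0/n_1)}}{\sqrt{8n_0(1-n_0/n_1)}}.\tag{3.1}$$
This is the lower bound in Theorem 1 of Takai et al. (2021), where $n_0$ and $n_1$ are interchanged in the exponent by a misprint.

### 3.2 The permutation-invariant shallow model

We need two elementary identities. The first is Burnside's lemma: if a finite group $G$ acts on a finite set $X$, then
$$|X/G|=\frac1{|G|}\sum_{g\in G}|\{x\in X\mid gx=x\}|.\tag{3.2}$$
Indeed, each orbit contributes exactly $|G|$ pairs $(g,x)$ with $gx=x$.

For the second, let $k(\sigma)$ be the number of cycles of $\sigma$, including fixed points. Then
$$\sum_{\sigma\in S_n}t^{k(\sigma)}=t(t+1)\cdots(t+n-1).\tag{3.3}$$
This follows by induction, since the letter $n$ either forms a new cycle or is inserted after one of the other $n-1$ letters.

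**Theorem 2.** *Let $n,m,m'\ge1$, and put $\alpha=\alpha_m$ and $\beta=\beta_m$. Then*
$$c^\sim\big(\mathcal H_K^{\rm inv}(n,mn,m')\big)\le\frac{\beta(\beta+1)\cdots(\beta+n-1)}{n!}\le\frac{(n+\alpha)!}{\alpha!\,n!},$$
*where $(n+\alpha)!/\alpha!$ stands for $(\alpha+1)\cdots(\alpha+n)$.*

*Proof.* Let $F$ belong to the class. Every $\sigma\in S_n$ is orthogonal and preserves $F$ and $K$. So if a chamber $C$ determines the linear region $D$, then $\sigma C$ determines the equivalent region $\sigma D$. Hence $c^\sim(F)$ is at most the number of orbits of chambers.

Fix $\sigma$ with $k$ cycles. Its fixed space $V=\{x\mid\sigma x=x\}$ has dimension $k$. Every chamber $C$ with $\sigma C=C$ meets $V$: for $x\in C$, the average of the finite orbit $\{x,\sigma x,\sigma^2x,\dots\}$ is fixed by $\sigma$, and it lies in $C$ by convexity. Choose a point of $V$ in each such chamber.

By (2.2), the restriction $\ell_{ij}|_V$ depends only on $i$ and on the cycle containing $j$. The nonconstant restrictions therefore define at most $mk$ hyperplanes in $V$. The chosen points avoid these hyperplanes, and any two of them are separated by one. By Schläfli's theorem, $\sigma$ fixes at most $s(mk,k)$ chambers.

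Now (3.2), (2.1) and (3.3) give
$$c^\sim(F)\le\frac1{n!}\sum_{\sigma\in S_n}s\big(mk(\sigma),k(\sigma)\big)\le\frac1{n!}\sum_{\sigma\in S_n}\beta^{k(\sigma)}=\frac{\beta(\beta+1)\cdots(\beta+n-1)}{n!}.\tag{3.4}$$
The last inequality of the theorem follows from $\beta\le\alpha+1$. ∎

The outer inequality is Theorem 3 of Takai et al. (2021). For $m\ge2$, the middle term improves it by the factor $\alpha/(n+\alpha)$.

### 3.3 Comparison of the two models

Give both models $n$ inputs and $mn$ hidden units. The first average in (3.4) has largest term $s(mn,n)$, which is attained only at the identity. By Theorem 1, we therefore have
$$c^\sim\big(\mathcal H_K^{\rm inv}(n,mn,m')\big)<c^\sim\big(\mathcal H_K^{\rm full}(n,mn,m')\big)\qquad\text{for all }n\ge2,\ m\ge1.$$

For $t\ge2$, Bernoulli's inequality gives
$$\frac{t(t+1)\cdots(t+n-1)}{n!}=\prod_{j=1}^n\Big(1+\frac{t-1}{j}\Big)\le\prod_{j=1}^n\Big(1+\frac1j\Big)^{t-1}=(n+1)^{t-1}.\tag{3.5}$$
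So for fixed $m$, the complexity of the invariant model is at most $(n+1)^{\beta_m-1}$. The complexity of the fully connected model is $s(mn,n)\ge2^n$, and for $m\ge2$ it is at least $\alpha_m^{\,n}/\sqrt{8n(1-1/m)}$ by (3.1). This is the separation between polynomial and exponential growth.

## 4 Deeper models

The proof of Theorem 2 uses only convexity and equivariance, so it adapts to more layers. Let $m_0=1$ and $\underline m=(m_1,\dots,m_{L+1})$. Let $\mathcal H_K^{\rm inv}(n,\underline m)$ be the class of *deep set models*, in which $f_l\colon(\mathbb R^n)^{m_{l-1}}\to(\mathbb R^n)^{m_l}$ is equivariant for $l\le L$, and $f_{L+1}\colon(\mathbb R^n)^{m_L}\to\mathbb R^{m_{L+1}}$ is invariant.

Call a hidden unit *active* at $x$ if its input is positive, and partition $\mathbb R^n$ into *cells* according to the set of active units. Once the active units before layer $l$ are prescribed, the inputs of layer $l$ are affine functions of $x$. By induction, each cell is convex and $F$ is affine on it, as in Raghu et al. (2017).

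The interiors of the finitely many cells have dense union, so every linear region is determined by the interior of some cell. The group $S_n$ permutes the cells. As before, $c^\sim(F)$ is at most the number of orbits of cells, and a cell fixed by $\sigma$ meets the fixed space $V$, which has dimension $k=k(\sigma)$.

We count the cells meeting $V$ layer by layer. Note first that $N$ affine functions on $V$ realize at most $s(N,k)$ patterns of positive and nonpositive values. Indeed, choose one point for each pattern and subtract a small $\varepsilon>0$ from all the functions. The chosen points then lie in distinct chambers.

For $x\in V$, the input vector of layer $l$ is fixed by $\sigma$, so the pattern of this layer is determined by $m_lk$ of its units. Each pattern of the earlier layers therefore has at most $s(m_lk,k)\le\beta_{m_l}^{\,k}$ extensions on $V$. Hence $\sigma$ fixes at most $(\beta_{m_1}\cdots\beta_{m_L})^k$ cells. By (3.2), (3.3) and (3.5), we obtain the following.

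**Theorem 3.** *With $B=\beta_{m_1}\cdots\beta_{m_L}$,*
$$c^\sim\big(\mathcal H_K^{\rm inv}(n,\underline m)\big)\le\frac{B(B+1)\cdots(B+n-1)}{n!}\le(n+1)^{B-1}.$$

Since $\beta_m\le em$, the first bound is $O((m_1\cdots m_L)^n)$ for fixed $n$ and $L$. This is the same order in the widths as the lower bound $\Omega((m_1\cdots m_Le)^n/\sqrt n)$ stated in Theorem 5 of Takai et al. (2021). For fixed $\underline m$, our bound is polynomial in $n$, so their lower bound must be read with $n$ fixed and the widths growing.

## 5 Conclusion

We gave short proofs of the two theorems by which $c^\sim$ separates fully connected from permutation-invariant shallow networks. In the first model, a suitable choice of output weights makes all gradient lengths different. In the second, the complexity is at most the average over $S_n$ of Schläfli's bound on the fixed spaces. The same averaging shows that the complexity of a deep set model with fixed depth and fixed $m_1,\dots,m_L$ is polynomially bounded in the number of inputs.

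## Appendix A: Examples

### A.1 Four lines in the plane

Takai et al. (2021) illustrate the case $m=n=2$ with the lines
$$2x+\tfrac12y=3,\qquad \tfrac12x+2y=3,\qquad x=6y,\qquad y=6x.$$
The identity fixes all $11$ chambers. The lines cut the diagonal at $x=0$ and $x=6/5$, so the transposition fixes $3$ chambers. There are thus $(11+3)/2=7$ orbits, in agreement with their enumeration. This is exactly the first average in (3.4). The two bounds of Theorem 2 are $10$ and $15$.

In their notation, $c_n^k$ is the number of chambers after the hyperplanes $x_i=x_j$ with $i<j\le k$ are adjoined, and their recurrence is $c_n^k=c_n^{k-1}+kc_{n-1}^{k-1}$. Here it would give $c_2^2=11+2\cdot3=17$, whereas adjoining the diagonal produces $14$ chambers.

### A.2 The role of the domain

One could instead form linear regions inside $K$, as maximal connected open subsets of its interior on which $F$ is affine. If $K$ is convex, all our proofs apply unchanged, because a chamber or the interior of a cell meets the interior of $K$ in a convex set.

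For general $K$, no upper bound independent of $K$ holds under that definition. Take $n=2$ and $m=1$, put $u=x_1+x_2$ and $z=x_1-x_2$, and let $F=\mathrm{ReLU}(u)$. Consider the comb
$$K=\{-2\le u\le-1,\ |z|\le N\}\ \cup\ \bigcup_{j=1}^N\{|u|\le1,\ j-2^{-j}\le|z|\le j\}.$$
It is compact, connected and stable under $S_2$. The components of $K\cap\{u>0\}$ have $N$ different areas, so they would give at least $N$ equivalence classes, with $N$ arbitrary. This is why the theorems for general $K$ are stated with the convention of Section 2.
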